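# Decoupling and Cramér type tail estimates for linear Hawkes processes under an $L^q$ condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary univariate linear Hawkes process whose reproduction function has summable $L^q$ norms on unit intervals, for some $q>1$. Neither a bounded support nor a finite first moment is required. We prove that the expectation of a product of nonnegative functions of well separated windows of a given length is at most the product of their $L^r$ norms, with $r$ independent of the number of windows. It follows that the average over $[0,T]$ of any integrable function of a sliding window satisfies the Cramér–Chernoff bound of an independent sample of size proportional to $T$. For these processes, this removes the coupling remainder and the logarithmic loss from the non asymptotic ergodic theorem of Reynaud-Bouret and Roy. The conclusion can fail for $q=1$.

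## Introduction

The self-exciting process of Hawkes (1971) is now a standard model in seismology, genomics and neuroscience. Its non asymptotic statistical theory relies on deviation bounds in the ergodic theorem. Let $N$ be the stationary point process on $\mathbb R$ with intensity

$$\Lambda(t)=\lambda+\int_{(-\infty,t)}h(t-y)\,N(dy),\tag{0.1}$$

where $\lambda>0$, the function $h\ge0$ vanishes on $(-\infty,0]$, and $0<p=\int h<1$. Let $(\theta_t)$ be the flow of time shifts. For an integrable function $f$ of $N_{|[-a,0)}$, put

$$\bar f_T=\frac1T\int_0^Tf\circ\theta_t\,dt .$$

Reynaud-Bouret & Roy (2006, Theorem 3.2) proved that, for centred $f$ and $a<T/2k$,

$$\mathbb P(\bar f_T\ge u)\le2\,\mathbb P\Big(\frac1k\sum_{j=1}^kF_j\ge\frac{uT}{2k}\Big)+4k\,\mathbb P\Big(T_e>\frac T{2k}-a\Big).\tag{0.2}$$

Here the $F_j$ are independent copies of $\int_0^{T/2k}f\circ\theta_t\,dt$, and $T_e$ is the extinction time of the families founded before $0$. If $\int th(t)dt=\infty$, then $T_e$ is infinite and (0.2) says nothing. If $h$ has bounded support, a confidence level $1-e^{-u}$ calls for blocks of length of order $u+\log T$. Their Hoeffding and Bernstein inequalities are therefore those of a sample of size of order $T/(u+\log T)$.

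Hansen, Reynaud-Bouret & Rivoirard (2015) extended the blocking method to multivariate processes, and Davis & Kresin (2026) to nonlinear ones, in both cases with bounded memory. Powers of $\log T$ are still present in the variance sensitive version of Duverger & Rousseau (2026). Leblanc (2025) treats a wider class of models with exponentially decaying interactions. By renewal arguments, Costa, Graham, Marsalle & Tran (2020) obtained a bound without logarithm for signed $h$ with bounded support, and Graham (2021) extended it to nonnegative $h$ with an exponential moment. These last two results are the closest to ours. They require $f$ to be bounded, and their Gaussian part involves the squared range of $f$, however small its variance is.

Our assumption is

$$\sum_{k\ge0}\Big(\int_k^{k+1}h(t)^q\,dt\Big)^{1/q}<\infty\quad\text{for some }q>1.\tag{H}$$

It holds if $h$ is locally in $L^q$ and is eventually dominated by an integrable nonincreasing function. In particular it covers $h(t)=c(1+t)^{-1-\beta}$ for every $\beta>0$. Under (H), we prove in Theorem 3.2 that there is a constant $\tau=\tau(\lambda,h,a)$ such that, for all $T>0$ and all integrable functions $f$ of $N_{|[-a,0)}$,

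$$\mathbb E\exp\Big(\frac1\tau\int_0^Tf\circ\theta_t\,dt\Big)\le\big(\mathbb Ee^f\big)^{T/\tau}.\tag{0.3}$$

Thus $\bar f_T$ satisfies every Chernoff bound for the mean of $T/\tau$ independent copies of $f$. There is no remainder and no logarithm, $f$ may be unbounded, the variance term is a constant multiple of that of $f$, and $h$ may have an infinite first moment. We also show that some condition like (H) is needed, even for $h$ with bounded support. We only treat the univariate linear model. The constant $\tau$ can be computed from the proof, but we claim no numerical improvement for moderate $T$.

Inequality (0.3) comes from a decoupling inequality, Theorem 3.1. Klein, Landau & Shucker (1982) proved inequalities of both forms for stationary Gaussian processes, and decoupling is one of the ingredients of the hypermixing property of Chiyonobu & Kusuoka (1988). We borrow two tools. The first is the comparison with a conditionally independent sequence (de la Peña 1994). The second is the semigroup proof of Brascamp–Lieb inequalities (Carlen, Lieb & Loss 2004; Barthe, Cordero-Erausquin, Ledoux & Maurey 2011).

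The Poisson space is not hypercontractive, so we must restrict the class of functions, as Nourdin, Peccati & Yang (2020) do with monotonicity conditions. The new point is that self-excitation supplies a suitable restriction by itself. One family can send $k$ points into a window at a cost which is only exponential in $k$. This gives a geometric convolution factor, and averaging over that factor puts any function in the required class.

### The cluster structure

We use the description of Hawkes & Oakes (1974). Ancestors appear on $\mathbb R$ as a Poisson process of rate $\lambda$. An individual born at $y$ has children according to an independent Poisson process of intensity $h(\cdot-y)$, and $N$ is the set of all birth dates.

Let $N^c$ be the cluster of an ancestor born at $0$, ancestor included, and let $W$ be its size. One has $\mathbb Ee^{zW}<\infty$ for $z\le p-1-\log p$ (Reynaud-Bouret & Roy 2006, equation (1.2)). We put

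$$z_0=\tfrac12(p-1-\log p),\qquad M=\mathbb E\big(We^{z_0W}\big)<\infty .$$

The clusters $\gamma$ form a Poisson process whose intensity $\nu$ is given by $\int F\,d\nu=\lambda\int\mathbb EF(y+N^c)\,dy$. We write $|\gamma|$ for the size of $\gamma$. Since $e^x-1\le xe^x$,

$$\log\mathbb Ee^{z_0N([-a,0))}=\int\big(e^{z_0\gamma([-a,0))}-1\big)\,\nu(d\gamma)\le\lambda z_0aM.\tag{0.4}$$

Let $\mathcal F_t$ be generated by the births before $t$ and their genealogy. The following standard fact comes from the independence of the restrictions of a Poisson process to disjoint sets (see for instance Graham 2021, Section 2).

**Proposition 0.1** (Branching property)**.** *Given $\mathcal F_t$, the individuals born in $[t,\infty)$ who are ancestors, or whose parent was born before $t$, form a Poisson process of intensity $\lambda+\int_{(-\infty,t)}h(\cdot-y)N(dy)$. Their descendants form independent translated copies of $N^c$.*

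### Measures on configurations

Let $\mathcal M$ be the set of finite point measures on $[0,a)$, and $\emptyset$ its null element. For finite measures $Q,Q'$ on $\mathcal M$ or $\mathcal M^n$, we denote by $|Q|$ the total mass and by $Q*Q'$ the image of $Q\otimes Q'$ under addition. We set $Q^{*0}=\delta_\emptyset$ and $\exp_*Q=\sum_{k\geq0}Q^{*k}/k!$. Then $e^{-|Q|}\exp_*Q$ is the compound Poisson law with Lévy measure $Q$.

An integrable function $\xi\ge0$ on $[0,a)$ is identified with the image of $\xi(x)dx$ under $x\mapsto\delta_x$. With this convention, $e^{-|\xi|}\exp_*\xi$ is the law of a Poisson process of intensity $\xi$. We shall use

$$\bar h(x)=\int_x^\infty h,\qquad c_0=\int_0^a\bar h>0,$$

and the following functions on $[0,a)$:

$$\sigma=\bar h/c_0,\qquad \xi_y=h(\cdot-y)\quad(y<0).$$

So $\sigma^{*k}$ is the law of $k$ independent points with density $\sigma$.

Section 1 estimates, from below and from above, the law of the points through which families enter a window. Section 2 turns these estimates into a product inequality. Section 3 contains the results on the Hawkes process and the discussion of (H).

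## 1 Study of the entries in a window

In Sections 1 and 2 we assume (H). We fix $a>0$, an integer $L\ge1$, and real numbers $t_1<\dots<t_n$ with $t_{j+1}-t_j\ge a+L$. Put

$$I_j=[t_j,t_j+a),\qquad S_j=[t_j-L,t_j+a).$$

The $S_j$ are disjoint.

### 1.1 Construction of conditionally independent entries

An *entry* in $I_j$ is an individual born in $I_j$ who is an ancestor or whose parent was born before $t_j$. Let $X_j\in\mathcal M$ be the configuration of these entries, translated by $-t_j$.

We want to resample each $X_j$ given $\mathcal F_{t_j-L}$. To the population, from now on called *real*, we add *ghosts* of types $1,\dots,n$, using new independent Poisson processes:

- ghost ancestors of type $j$ appear on $S_j$ at rate $\lambda$;
- each real individual born at $y<t_j-L$, and each ghost of type $j$ born at $y<t_j$, has ghost children of type $j$ with intensity $h(\cdot-y)\mathbf 1_{S_j}$;
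- ghosts of type $j$ born in $I_j$ have no children.

Let $\tilde X_j\in\mathcal M$ be the configuration of the ghosts of type $j$ born in $I_j$, translated by $-t_j$. Given the real population, the $\tilde X_j$ are independent. By Proposition 0.1, the conditional law of $\tilde X_j$ is that of $X_j$ given $\mathcal F_{t_j-L}$. In particular $\tilde X_j$ and $X_j$ have the same law.

Each ancestor, real or ghost, contributes with its descendants an element of $\mathcal M^n$ to $\tilde X=(\tilde X_1,\dots,\tilde X_n)$. By the marking theorem, the nonzero contributions form a Poisson process. Its intensity $\Theta$ has mass at most $\sum_j\mathbb EN(I_j)<\infty$. Hence $\tilde X$ is compound Poisson with Lévy measure $\Theta$. Let $\Theta_j$ be the $j$th marginal of $\Theta$, restricted to $\mathcal M\setminus\{\emptyset\}$.

Given a real cluster $\gamma$, its contributions to the $n$ coordinates are independent. Call their laws $\kappa_{1,\gamma},\dots,\kappa_{n,\gamma}$. Then

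$$\int\kappa_{j,\gamma}\,\nu(d\gamma)\le\Theta_j\quad\text{on }\mathcal M\setminus\{\emptyset\}.\tag{1.1}$$

A ghost ancestor contributes to one coordinate only. Therefore, if $\Phi$ is bounded and vanishes whenever at most one coordinate is nonempty,

$$\int\Phi\,d\Theta=\int\nu(d\gamma)\int\Phi\,d(\kappa_{1,\gamma}\otimes\dots\otimes\kappa_{n,\gamma}).\tag{1.2}$$

### 1.2 A geometric lower bound

For a measure $Q$ on $\mathcal M$, let $\iota_jQ$ be the measure on $\mathcal M^n$ obtained by placing $Q$ on coordinate $j$ and $\emptyset$ on all the others.

**Proposition 1.1.** *There is $\alpha\in(0,1/2]$, depending only on $\lambda$, $h$ and $a$, such that*

$$\Theta\ge2\sum_{j=1}^n\iota_j\Big(\sum_{k\ge1}\alpha^k\sigma^{*k}\Big).$$

It will be essential that $\alpha$ does not depend on $L$.

*Proof.* The terms on the right are carried by disjoint sets, so we may fix $j$ and $k$. We may also assume $t_j=0$.

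Consider an individual born at $y<0$, which is real if $y<-L$ and a ghost of type $j$ otherwise. For $B\subset\mathcal M$, let $K_y(B)$ be the probability that its descendants contribute an element of $B$ to coordinate $j$ and nothing to the other coordinates. Ancestors of this kind appear at rate $\lambda$ on $(-\infty,0)$. Hence, on nonzero configurations,

$$\Theta\ge\lambda\,\iota_j\int_{-\infty}^0K_y\,dy.\tag{1.3}$$

The real children born before $-L$ and the ghost children of type $j$ of this individual together form a Poisson process of intensity $h(\cdot-y)$ on $(y,a)$. Since the $S_i$ are disjoint, its mean number of children of all kinds is at most $2p\le2$. Restricting to the event that it has no other children, we get, with $\rho=e^{-2}$,

$$K_y\ge\rho\exp_*\big(\xi_y+(\mathcal HK)_y\big),\qquad\text{where }(\mathcal HK)_y=\int_{-\infty}^0h(y'-y)K_{y'}\,dy'.\tag{1.4}$$

In particular $K\ge\rho\mathcal HK$, so $\mathcal HK\ge\rho^{m-1}\mathcal H^mK$ for every $m\ge1$. Let $h_m$ be the $m$th convolution power of $h$ on $\mathbb R$. The quadratic term of (1.4) gives

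$$K_y\ge\frac{\rho^{2m-1}}2\Big(\int_{-\infty}^0h_m(y'-y)K_{y'}\,dy'\Big)^{*2}.\tag{1.5}$$

Choose $R>0$ such that $\int_x^{x+R}h\ge\bar h(x)/2$ for all $x\in[0,a)$. If $h$ is supported in $[0,A]$, take $R=A$. Otherwise, take $R$ with $\bar h(R)\le\bar h(a)/2$.

The convolution of $\min(h,1)$ with itself is continuous, and positive on some open interval. Its convolution powers are continuous, and positive on arbitrarily long intervals. So there are $m\geq1$, $b>R$ and $c>0$ such that $h_m\ge c$ on $[b-R,b+R]$.

For integers $d\ge0$, put $Q_d=\int_{-db-R}^{-db}K_y\,dy$. The terms of order $0$ and $1$ in (1.4), and then (1.5), give

$$Q_0\ge\rho\Big(R\,\delta_\emptyset+\frac{c_0}2\,\sigma\Big),\qquad Q_{d+1}\ge\frac{Rc^2\rho^{2m-1}}2\,Q_d^{*2}.$$

Let $\varepsilon=\min(1,\ \rho R,\ \rho c_0/2,\ Rc^2\rho^{2m-1}/2)$. By induction,

$$Q_d\ge\varepsilon^{2^{d+1}-1}(\delta_\emptyset+\sigma)^{*2^d}.$$

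Taking $d$ with $k\le2^d<2k$, we obtain $Q_d\ge\varepsilon^{4k}\sigma^{*k}$. By (1.3), the result holds with $\alpha=\varepsilon^4\min(1,\lambda)/2$. ∎

### 1.3 Influence of one remote cluster

For a function $w\ge0$ on $\mathbb R$, write $[w]=\sum_{k\in\mathbb Z}\sup_{[k,k+1)}w$. Note that $\xi_y$ vanishes almost everywhere on $\{\sigma=0\}$. The next lemma is the only place where (H) is used.

**Lemma 1.2.** *Let $\beta=\min(q-1,1/2)$ and $q_1=1+\beta/2$. Put $w(y)=\|\xi_y/\sigma\|_{L^{q_1}(\sigma)}$ for $y<0$, and $w(y)=0$ for $y\ge0$. Then $[w]<\infty$.*

*Proof.* If $\bar h(a)>0$, then $\sigma$ is bounded away from zero. As $q_1\le q$, we have $w(y)\le C(\int_{-y}^{a-y}h^q)^{1/q}$, and (H) gives the result.

If $\bar h(a)=0$, then $w$ vanishes outside $(-a,0)$, and it is enough to show that it is bounded. Since $\bar h(x)\ge\bar h(x-y)$,

$$w(y)^{q_1}\le c_0^{\beta/2}\int h\,(h/\bar h)^{\beta/2}\le\frac{c_0^{\beta/2}}2\Big(\int h^{1+\beta}+\int h\,\bar h^{-\beta}\Big),$$

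where the integrals are over $\{\bar h>0\}$. In the last expression, the first integral is finite because $h\in L^1\cap L^q$, and the second equals $p^{1-\beta}/(1-\beta)$. ∎

Primes will denote conjugate exponents. Fix $s\ge\max(3,q_1')$ so large that

$$\delta:=(2/\alpha)^{1/s}\big(1+q_1'/s\big)-1\quad\text{satisfies}\quad\delta\sup w\le z_0 .$$

Define

$$\bar w(y)=(1+\delta)\,\mathbb E\Big(e^{z_0W}\sum_{t\in N^c}w(y+t)\Big).$$

A translate of $[k,k+1)$ meets at most two intervals of this form, so $[\bar w]\le2(1+\delta)M[w]<\infty$. None of $s$, $\delta$, $\bar w$ depends on $L$. Finally, put

$$\Gamma=\sum_{k\ge1}(\alpha/2)^k\sigma^{*k},\qquad\omega_j(\gamma)=\sum_{y\in\gamma,\ y<t_j-L}\bar w(y-t_j),\qquad D_j=e^{\omega_j}-1.$$

**Proposition 1.3.** *The restriction of $\kappa_{j,\gamma}$ to $\mathcal M\setminus\{\emptyset\}$ has a density with respect to $\Gamma$, whose norm in $L^{s'}(\Gamma)$ is at most $D_j(\gamma)$.*

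*Proof.* Assume $t_j=0$. Let $\chi$ consist of the points of $\gamma$ before $-L$ and of their ghost descendants of type $j$ in $[-L,0)$. Given $\chi$, the contribution of $\gamma$ to $\tilde X_j$ is a Poisson process of intensity $\xi=\sum_{y\in\chi}\xi_y$. With $\omega=\sum_{y\in\chi}w(y)$, we have

$$|\xi|=\|\xi/\sigma\|_{L^1(\sigma)}\le\|\xi/\sigma\|_{L^{q_1}(\sigma)}\le\omega.$$

Hölder's inequality then gives

$$\|\xi/\sigma\|_{L^{s'}(\sigma)}\le|\xi|^{1-q_1'/s}\,\omega^{q_1'/s}\le|\xi|+\frac{q_1'}s\,\omega .$$

Therefore $\zeta:=(2/\alpha)^{1/s}\|\xi/\sigma\|_{L^{s'}(\sigma)}$ satisfies $\zeta\le|\xi|+\delta\omega$.

On configurations $x$ with $k\ge1$ points, the law of this Poisson process has the density

$$\frac{e^{-|\xi|}}{k!}\Big(\frac2\alpha\Big)^k\prod_{t\in x}\frac{\xi(t)}{\sigma(t)}$$

with respect to $\Gamma$. The $L^{s'}(\Gamma)$ norm of this piece is $e^{-|\xi|}\zeta^k/k!$. Summing over $k$, the whole density has norm at most

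$$e^{-|\xi|}(e^\zeta-1)\le e^{\delta\omega}-1+\omega\le\frac{1+\delta}\delta\,\big(e^{\delta\omega}-1\big).\tag{1.6}$$

It remains to average over $\chi$. For $y\in\gamma$ with $y<-L$, consider the part of $\chi$ made of $y$, its ghost children and their descendants. These parts partition $\chi$, they are independent, and each is distributed as a subset of $y+N^c$. Using $e^x\le1+xe^x$ and $\delta\sup w\le z_0$, we get

$$\mathbb Ee^{\delta\omega}\le\prod_{y\in\gamma,\ y<-L}\Big(1+\frac\delta{1+\delta}\,\bar w(y)\Big)\le\exp\Big(\frac\delta{1+\delta}\,\omega_j(\gamma)\Big).$$

We conclude by (1.6), Minkowski's integral inequality, and the bound $C(e^{x/C}-1)\le e^x-1$ for $C\ge1$. ∎

Let $\eta=\sum_{k<-L}\sup_{[k,k+1)}\bar w$. The $t_j$ are more than one unit apart. This and the definition of $\nu$ give

$$\sum_j\omega_j(\gamma)\le\eta|\gamma|,\qquad\int e^{z_0|\gamma|}\omega_j(\gamma)\,\nu(d\gamma)=\lambda M\int_{-\infty}^{-L}\bar w\le\lambda M\eta.\tag{1.7}$$

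Since $[\bar w]<\infty$, the number $\eta$ tends to $0$ as $L\to\infty$. From now on, $L=L(\lambda,h,a)$ is chosen so that

$$3s\eta\le z_0\qquad\text{and}\qquad\lambda M\eta\le2^{1-s}.\tag{1.8}$$

## 2 Consequences for the resampled entries

### 2.1 An inequality for the Lévy measure

Put

$$\Delta=\sum_{k\ge1}\frac{\alpha^k}k\,\sigma^{*k},\qquad\Theta'=\Theta-\sum_j\iota_j\Delta .$$

By Proposition 1.1, $\Theta'$ is a positive measure, and

$$\Theta_j-\Delta\ge\tfrac12\Theta_j,\qquad\Gamma\le\Theta_j.\tag{2.1}$$

Let $\mathcal C$ be the class of measurable functions $G:\mathcal M\to(0,\infty)$, bounded above and away from zero, such that

$$\int_0^aG(x+\delta_t)\,\sigma(t)\,dt\le\alpha^{-1}G(x)\quad\text{for all }x\in\mathcal M.\tag{2.2}$$

If $G\in\mathcal C$, then its positive multiples, its translates $G(x_0+\cdot)$ and the averages of its translates are in $\mathcal C$.

**Proposition 2.1.** *Let $G_1,\dots,G_n\in\mathcal C$ with $G_j(\emptyset)=1$. Then*

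$$\int\Big[\prod_jG_j(x_j)^{1/s}-1-\frac1s\sum_j\big(G_j(x_j)-1\big)\Big]\,\Theta'(dx)\le0.$$

*Proof.* Put $v_j=G_j^{1/s}-1$, so that $v_j(\emptyset)=0$, and let $e_j=\int v_j^2\,d\Theta_j$. For $b>0$, the ratio $(b^s-1)/s$ is nondecreasing in $s$. Comparing with $s=2$ gives $(G_j-1)/s\ge v_j+v_j^2/2$. The integrand is therefore at most $\Phi(x)-\frac12\sum_jv_j(x_j)^2$, where

$$\Phi(x)=\prod_j\big(1+v_j(x_j)\big)-1-\sum_jv_j(x_j).$$

This function vanishes when at most one coordinate is nonempty, so $\int\Phi\,d\Theta'=\int\Phi\,d\Theta$. Let $V_j(\gamma)=\int v_j\,d\kappa_{j,\gamma}$. By (1.2) and (2.1), it is enough to prove that

$$\int\Big[\prod_j(1+V_j)-1-\sum_jV_j\Big]d\nu\le\frac14\sum_je_j.\tag{2.3}$$

We first bound $V_j$ pointwise. Iterating (2.2) gives $\int G_j\,d\sigma^{*k}\le\alpha^{-k}$. Since $|v_j|^s\le1+G_j$,

$$\int|v_j|^s\,d\Gamma\le\sum_{k\ge1}\big((\alpha/2)^k+2^{-k}\big)\le2.$$

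Proposition 1.3 then yields $|V_j|\le2D_j$. By (1.7), it follows that $\prod_j(1+|V_j|)\le e^{2\eta|\gamma|}$ and $\sum_jD_j\le e^{\eta|\gamma|}$. Expanding the product and using the Cauchy–Schwarz inequality, with the convention $0/0=0$, we get

$$\prod_j(1+V_j)-1-\sum_jV_j\le\frac12\Big(\sum_j|V_j|\Big)^2\prod_j(1+|V_j|)\le\frac12\,e^{3\eta|\gamma|}\sum_j\frac{V_j^2}{D_j}.\tag{2.4}$$

To absorb the factor $e^{3\eta|\gamma|}$, we need a moment of $V_j$ of order larger than $2$. Let $m=2(s-1)/(s-2)>2$, so that $1/m+s'/2=1$. If $\varrho$ is the density in Proposition 1.3, then

$$|v_j|\varrho=(v_j^2\varrho)^{1/m}\,(v_j^2)^{1/2-1/m}\,(\varrho^{s'})^{1/2}.$$

Apply Hölder's inequality with respect to $\Gamma$ to these three factors. As $\Gamma\le\Theta_j$ and $ms'/2=m-1$, we obtain

$$|V_j(\gamma)|^m\le\Big(\int v_j^2\,d\kappa_{j,\gamma}\Big)\,e_j^{m/2-1}\,D_j(\gamma)^{m-1}.$$

By (1.1), this gives $\int|V_j|^mD_j^{1-m}\,d\nu\le e_j^{m/2}$. The exponents $m/2$ and $s-1$ are conjugate. Hölder's inequality with respect to $D_j\,d\nu$ therefore gives

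$$\int e^{3\eta|\gamma|}\frac{V_j^2}{D_j}\,d\nu\le e_j\Big(\int e^{3(s-1)\eta|\gamma|}D_j\,d\nu\Big)^{1/(s-1)}.$$

Now $D_j\le\omega_je^{\eta|\gamma|}$. By (1.7) and (1.8), the last integral is at most $\lambda M\eta\le2^{1-s}$, so the right-hand side is at most $e_j/2$. Together with (2.4), this proves (2.3). ∎

### 2.2 From the Lévy measure to the law

The identity $\exp(\sum_{k\ge1}z^k/k)=1/(1-z)$ shows that the compound Poisson law with Lévy measure $\Delta$ is

$$(1-\alpha)\sum_{k\ge0}\alpha^k\sigma^{*k}.\tag{2.5}$$

Let $Y_1,\dots,Y_n$ have this law. Let $Z(t)=(Z_1(t),\dots,Z_n(t))$, $0\le t\le1$, be a compound Poisson process with Lévy measure $\Theta'$, started at zero. Take all these objects independent. Then $\tilde X$ has the law of $Z(1)+(Y_1,\dots,Y_n)$. Averaging over the $Y_j$ will allow us to drop the restriction (2.2).

**Proposition 2.2.** *Let $\phi_1,\dots,\phi_n$ be positive measurable functions on $\mathcal M$, bounded above and away from zero. Then*

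$$\mathbb E\prod_j\phi_j(\tilde X_j)\le\prod_j\big(\mathbb E\phi_j(\tilde X_j)^s\big)^{1/s}.$$

*Proof.* Put $G_j(x)=\mathbb E\phi_j(x+Y_j)^s$. The convolution of (2.5) with $\sigma$ is at most $\alpha^{-1}$ times (2.5), so $G_j\in\mathcal C$. For $0\le t\le1$, define

$$G_{j,t}(x)=\mathbb EG_j\big(x+Z_j(1-t)\big),\qquad\Psi_t(x_1,\dots,x_n)=\prod_jG_{j,t}(x_j)^{1/s}.$$

Each $G_{j,t}$ belongs to $\mathcal C$, and

$$\partial_tG_{j,t}(x)=-\int\big(G_{j,t}(x+y_j)-G_{j,t}(x)\big)\,\Theta'(dy).$$

The measure $\Theta'$ is finite and the $G_{j,t}$ are uniformly bounded above and away from zero, so we may differentiate $\mathbb E\Psi_t(Z(t))$. With $B_j=G_{j,t}(Z_j(t)+\cdot)/G_{j,t}(Z_j(t))$, its derivative is

$$\mathbb E\bigg(\Psi_t(Z(t))\int\Big[\prod_jB_j(y_j)^{1/s}-1-\frac1s\sum_j\big(B_j(y_j)-1\big)\Big]\Theta'(dy)\bigg).$$

Since $B_j\in\mathcal C$ and $B_j(\emptyset)=1$, this is nonpositive by Proposition 2.1. Applying Jensen's inequality to each $Y_j$, we conclude that

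$$\mathbb E\prod_j\phi_j(\tilde X_j)\le\mathbb E\Psi_1(Z(1))\le\Psi_0(\emptyset,\dots,\emptyset)=\prod_j\big(\mathbb E\phi_j(\tilde X_j)^s\big)^{1/s}.\qquad∎$$

## 3 Applications to the Hawkes process

### 3.1 Decoupling of separated windows

We can now return from the ghosts to the process itself.

**Theorem 3.1.** *Let $N$ be the stationary Hawkes process (0.1), with $0<p<1$ and $h$ satisfying (H). Let $a>0$. There are $r,L\ge1$, depending only on $\lambda$, $h$ and $a$, with the following property. For every $n$, all intervals $I_1,\dots,I_n$ of length $a$ at mutual distance at least $L$, and all nonnegative measurable functions $g_j$ of $N_{|I_j}$,*

$$\mathbb E\prod_{j=1}^ng_j\le\prod_{j=1}^n\big(\mathbb Eg_j^r\big)^{1/r}.$$

*If moreover $h$ has bounded support, then $r$ and $L$ can be chosen independently of $a$.*

*Proof.* Take $L$ as in (1.8) and $r=2s$. Endpoints are almost surely not points of $N$, so we can use the notation of Section 1. By monotone approximation, we may assume that the $g_j$ are bounded above and away from zero.

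Put $U_j=\mathbb E(g_j^2\mid\mathcal F_{t_j-L})$. For $i<j$, both $g_i$ and $U_i$ are $\mathcal F_{t_j-L}$-measurable. Successive conditioning gives $\mathbb E\prod_j(g_j^2/U_j)=1$. By the Cauchy–Schwarz inequality,

$$\Big(\mathbb E\prod_jg_j\Big)^2\le\mathbb E\prod_jU_j .$$

This is the step taken from de la Peña (1994).

For $x\in\mathcal M$, let $\phi_j(x)$ be the expectation of $g_j^2$ evaluated on the trace on $I_j$ of independent clusters started from the points of $x$ translated by $t_j$. By Proposition 0.1, $\phi_j(X_j)=\mathbb E(g_j^2\mid\mathcal F_{t_j},X_j)$. Hence $U_j$ is the conditional expectation of $\phi_j(\tilde X_j)$ given the real population. Conditional independence, Proposition 2.2 and Jensen's inequality give

$$\mathbb E\prod_jU_j=\mathbb E\prod_j\phi_j(\tilde X_j)\le\prod_j\big(\mathbb E\phi_j(X_j)^s\big)^{1/s}\le\prod_j\big(\mathbb Eg_j^{2s}\big)^{1/s}.$$

This proves the inequality.

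Suppose that $h$ is supported in $[0,A]$. For $a\ge A$, the objects $c_0$, $\sigma$, $R$ and $w$ do not depend on $a$. Neither do $\alpha$, $s$, $\bar w$ and $L$. For $a<A$, it suffices to replace $L$ by $L+A$ and to enlarge the intervals to length $A$. ∎

### 3.2 Application to the ergodic theorem

For a real random variable $F$, let $\mathcal I_F(u)=\sup_{z\ge0}\big(zu-\log\mathbb Ee^{zF}\big)$. The Cramér–Chernoff bound for the mean of $k$ independent copies of $F$ is $e^{-k\mathcal I_F(u)}$. The following result replaces (0.2).

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $\tau=2r(a+L)$. For every integrable function $f$ of $N_{|[-a,0)}$, every $T>0$ and every real $u$,*

$$\mathbb E\exp\Big(\frac1\tau\int_0^Tf\circ\theta_t\,dt\Big)\le\big(\mathbb Ee^f\big)^{T/\tau}\tag{3.1}$$

*and*

$$\mathbb P(\bar f_T\ge u)\le\exp\Big(-\frac T\tau\,\mathcal I_f(u)\Big).\tag{3.2}$$

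*Suppose moreover that $h$ has bounded support, and take $r$ and $L$ independent of $a$. If $k\ge1$ is an integer with $T/2k\ge a+L$, and $F=\int_0^{T/2k}f\circ\theta_t\,dt$, then*

$$\mathbb P(\bar f_T\ge u)\le\exp\Big(-\frac kr\,\mathcal I_F\Big(\frac{uT}{2k}\Big)\Big).\tag{3.3}$$

*Proof.* If $T\le\tau$, two applications of Jensen's inequality bound the left-hand side of (3.1) by $\mathbb Ee^{Tf/\tau}\le(\mathbb Ee^f)^{T/\tau}$.

If $T>\tau$, put $n=\lfloor T/(a+L)\rfloor$ and $x=T/n$, so that $a+L\le x\le2(a+L)$. We have

$$\frac1\tau\int_0^Tf\circ\theta_t\,dt=\frac1x\int_0^x\Big(\frac x\tau\sum_{j=0}^{n-1}f\circ\theta_{t+jx}\Big)dt .$$

By Jensen's inequality, stationarity and Theorem 3.1, the left-hand side of (3.1) is at most

$$\mathbb E\prod_{j=0}^{n-1}\exp\Big(\frac x\tau\,f\circ\theta_{jx}\Big)\le\big(\mathbb Ee^{rxf/\tau}\big)^{n/r}\le\big(\mathbb Ee^f\big)^{T/\tau},$$

where the last step uses $rx\le\tau$. Applying (3.1) to $zf$ and using Markov's inequality gives (3.2).

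For (3.3), put $x=T/2k$. Then $\int_0^Tf\circ\theta_t\,dt=S+S\circ\theta_x$, with $S=\sum_{j=0}^{k-1}F\circ\theta_{2jx}$. The terms of $S$ depend on intervals of length $x+a$ at mutual distance at least $x-a\ge L$. By the Cauchy–Schwarz inequality and Theorem 3.1, for $z\ge0$,

$$\mathbb E\exp\Big(\frac z{2r}\int_0^Tf\circ\theta_t\,dt\Big)\le\mathbb Ee^{zS/r}\le\big(\mathbb Ee^{zF}\big)^{k/r}.$$

Markov's inequality gives (3.3). ∎

Inequality (3.3) involves the same block variable as (0.2). The additive remainder has been replaced by a fixed factor in the exponent, so the blocks need not grow with $T$ or with the confidence level. Inequality (3.2) only involves the law of $f$. Here are the counterparts of the three bounds in Proposition 3.3 of Reynaud-Bouret & Roy (2006).

**Proposition 3.3.** *Under the assumptions of Theorem 3.1, let $f$ be a centred function of $N_{|[-a,0)}$. For all $T,u>0$, each of the following bounds holds with probability at least $1-e^{-u}$.*

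1. *(Hoeffding) If $b\le f\le B$, then*
$$\bar f_T\le(B-b)\sqrt{\frac{\tau u}{2T}}.$$
2. *(Bernstein) If $\mathbb Ef^2\le V$ and $\mathbb Ef_+^n\le\frac{n!}2VC^{n-2}$ for all $n\ge3$, then*
$$\bar f_T\le\sqrt{\frac{2V\tau u}T}+\frac{C\tau u}T.$$
3. *(Weak Bernstein) If $\mathbb Ef^2\le V$ and $f\le B$, then*
$$\bar f_T\le\sqrt{\frac{2V\tau u}T}+\frac{B\tau u}{3T}.$$

*Proof.* We use the classical bounds for one variable (Boucheron, Lugosi & Massart 2013, Lemma 2.2, Section 2.4 and Theorem 2.10). In the first case, $\log\mathbb Ee^{zf}\le z^2(B-b)^2/8$, so that $\mathcal I_f(x)\ge2x^2/(B-b)^2$. In the second case, $\log\mathbb Ee^{zf}\le Vz^2/(2(1-Cz))$ for $0\le z<1/C$, so that $\mathcal I_f(\sqrt{2Vy}+Cy)\ge y$. The third case is the second one with $C=B/3$. It remains to apply (3.2). ∎

By (0.4), the second bound applies without truncation to any centred $f$ with $|f|\le c\,(1+N([-a,0)))$. This includes the centred intensity when $h$ is bounded and supported in $[0,a]$.

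### 3.3 About the assumption on the reproduction function

Reynaud-Bouret & Roy (2006) require no local regularity of the reproduction measure beyond the absence of atoms. Some regularity is needed if one wants a Bernstein inequality without loss. Indeed, when $h$ is too concentrated near one delay, a rare pattern of points can be passed down through many generations at little cost.

**Proposition 3.4.** *Let $N$ be the process (0.1) with $0<p<1$, without assuming (H). Let $b>0$ and $a>b+2$. Suppose that the second assertion of Proposition 3.3 holds for this $a$, with some $\tau$ independent of $f$, $T$ and $u$. Then there is $\beta>0$ such that*

$$\int_{b-\varepsilon}^{b+\varepsilon}h=O(\varepsilon^\beta)\quad\text{as }\varepsilon\to0.$$

*Proof.* Put $T=4\tau$. Let $E$ be an event depending on $N_{|[-a,0)}$, with $\mathbb P(E)=e^{-c}$. Since $c^ne^{-c}\le n!$, the function $f=c(\mathbf 1_E-e^{-c})$ satisfies Bernstein's condition with $V=2$ and $C=1$. Take $u=2c$. For large $c$ we have $\sqrt{2c}+c/2<c(1-e^{-c})$. Hence, whenever $\mathbb P(E)$ is positive and small enough,

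$$\mathbb P\Big(\int_0^T\mathbf 1_E\circ\theta_t\,dt=T\Big)\le\mathbb P(E)^2.\tag{3.4}$$

Fix an integer $n\ge2(T+1)/b$. Let $\varepsilon\le\min(b/2,\ a-b-2)$ be so small that $\ell=(4n+2)\varepsilon\le1$. The interval $(1,2)$ contains at least $1/(2\ell)$ disjoint open intervals of length $\ell$. For one of them, say $J$ with midpoint $d$, the expected number of pairs of points of $N_{|[-a,0)}$ whose difference lies in $J$ is at most $2\ell\,\mathbb E\big(N([-a,0))^2\big)$. Let $E$ be the event that such a pair exists. It has positive probability, and $\mathbb P(E)=O(\varepsilon)$ by (0.4).

Put $m_\varepsilon=\int_{b-\varepsilon}^{b+\varepsilon}h\le1$, and consider the following event:

- the first ancestor $x_0$ after $-3$ is born before $-2$;
- there is an ancestor $y_0$ with $|y_0-x_0-d|<\varepsilon$;
- there are lines of descent $x_0,\dots,x_n$ and $y_0,\dots,y_n$ along which all delays lie in $[b-\varepsilon,b+\varepsilon]$.

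Each individual has a child with such a delay with probability $1-e^{-m_\varepsilon}\ge m_\varepsilon/2$. So this event has probability at least $(1-e^{-\lambda})(1-e^{-2\lambda\varepsilon})(m_\varepsilon/2)^{2n}$.

On this event, $y_k-x_k\in J$ for all $k\le n$, and $x_n\ge T-2$. For $t\in[0,T]$, choose $k<n$ with $x_k<t-2\le x_{k+1}$. Then $t-a\le x_k<y_k<t$, so $\mathbf 1_E\circ\theta_t=1$. Inequality (3.4) now gives $\varepsilon\,m_\varepsilon^{2n}=O(\varepsilon^2)$, which is the result with $\beta=1/(2n)$. ∎

For example, let

$$h(t)=\frac p{(t-1)\log^2(t-1)}\,\mathbf 1_{(1,\,1+1/e)}(t).$$

This function has bounded support and integral $p$, so the series in (H) converges for $q=1$. But $\int_1^{1+\varepsilon}h=p/\log(1/\varepsilon)$. For this $h$ and $a>3$, Bernstein's inequality fails whatever the value of $\tau$, and so do the conclusions of Theorems 3.1 and 3.2. In a natural class of reproduction functions, (H) is in fact the exact condition.

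**Corollary 3.5.** *Let $0<p<1$. Assume that $(0,\infty)$ is a finite union of intervals on each of which $h$ is monotone, and that $h^{q_0}$ is integrable near $0$ for some $q_0>1$. Then (H) holds if and only if, for every $a>0$, inequality (3.1) holds with some $\tau$ independent of $f$ and $T$.*

*Proof.* Sufficiency is Theorem 3.2. Conversely, (3.1) implies Bernstein's inequality, so Proposition 3.4 applies to every $b>0$.

The function $h$ can be unbounded only near the finitely many endpoints of the intervals. If it is unbounded to the right of such a point $b>0$, it is nonincreasing there, and

$$h(b+\varepsilon)\le\varepsilon^{-1}\int_b^{b+\varepsilon}h=O(\varepsilon^{\beta-1}).$$

The left side of $b$ is treated in the same way. Hence $h$ is locally in $L^q$ for some $q>1$. Finally, $h$ is eventually nonincreasing, so $(\int_k^{k+1}h^q)^{1/q}\le\int_{k-1}^kh$ for large $k$. This gives (H). ∎

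## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M. & Maurey, B. (2011), 'Correlation and Brascamp–Lieb inequalities for Markov semigroups', *Int. Math. Res. Not.* **2011**(10), 2177–2216.

Boucheron, S., Lugosi, G. & Massart, P. (2013), *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press.

Carlen, E. A., Lieb, E. H. & Loss, M. (2004), 'A sharp analog of Young's inequality on $S^N$ and related entropy inequalities', *J. Geom. Anal.* **14**, 487–520.

Chiyonobu, T. & Kusuoka, S. (1988), 'The large deviation principle for hypermixing processes', *Probab. Theory Related Fields* **78**, 627–649.

Costa, M., Graham, C., Marsalle, L. & Tran, V. C. (2020), 'Renewal in Hawkes processes with self-excitation and inhibition', *Adv. in Appl. Probab.* **52**(3), 879–915.

Davis, L. & Kresin, C. (2026), 'Optimal estimating equations for compact-memory Hawkes processes', arXiv:2606.22730.

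de la Peña, V. H. (1994), 'A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement', *Ann. Inst. H. Poincaré Probab. Statist.* **30**(2), 197–211.

Duverger, M. & Rousseau, J. (2026), 'The Bernstein–von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes', arXiv:2603.23655.

Graham, C. (2021), 'Regenerative properties of the linear Hawkes process with unbounded memory', *Ann. Appl. Probab.* **31**(6), 2844–2863.

Hansen, N. R., Reynaud-Bouret, P. & Rivoirard, V. (2015), 'Lasso and probabilistic inequalities for multivariate point processes', *Bernoulli* **21**(1), 83–143.

Hawkes, A. G. (1971), 'Spectra of some self-exciting and mutually exciting point processes', *Biometrika* **58**(1), 83–90.

Hawkes, A. G. & Oakes, D. (1974), 'A cluster process representation of a self-exciting process', *J. Appl. Probab.* **11**, 493–503.

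Klein, A., Landau, L. J. & Shucker, D. S. (1982), 'Decoupling inequalities for stationary Gaussian processes', *Ann. Probab.* **10**(3), 702–708.

Leblanc, T. (2025), 'Hawkes autoregressive processes: a new model for multiscale and heterogeneous processes', arXiv:2511.10132.

Nourdin, I., Peccati, G. & Yang, X. (2020), 'Restricted hypercontractivity on the Poisson space', *Proc. Amer. Math. Soc.* **148**(8), 3617–3632.

Reynaud-Bouret, P. & Roy, E. (2006), 'Some non asymptotic tail estimates for Hawkes processes', *Bull. Belg. Math. Soc. Simon Stevin* **13**(5), 883–896.
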